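# Optimal Competitive Ratios for Non-monotone Incremental Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies incremental maximization of a non-negative submodular function $f:2^V\to\mathbb R_{\ge 0}$ that need not be monotone. The task is to rank all items so that, for every $k$, the first $k$ items are nearly as valuable as the best set of $k$ items. Disser, Klimm, Lutz and Strubberg showed that deterministic rankings have no bounded competitive ratio in general. For incremental-decremental objectives $f(S)=h(S)+g(V\setminus S)$, with $h$ and $g$ monotone submodular, they left the best deterministic ratio between $2$ and $1+e/(e-1)\approx 2.58$. We obtain tight bounds in both settings. For general objectives, the optimal randomized ratio is exactly $4$. The ratio $4+\varepsilon$ is attainable in polynomial time, and the lower bound holds for directed cut functions even with unlimited computation. For incremental-decremental objectives, a deterministic algorithm with $O(|V|^2)$ value queries attains the optimal ratio $2$. Both algorithms build the ranking from its two ends and use the items discarded at one end to fill the other.

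## 1 Introduction

Many applications of submodular optimization call for a solution that is deployed one item at a time and is useful at every stage. Incremental maximization (Bernstein et al. 2022) models this requirement. Given a function $f$ on a ground set $V$ of $n$ items, we look for a possibly random ranking $\pi=(\pi_1,\dots,\pi_n)$ such that

$$\rho\cdot\mathbb E[f(\pi_{[k]})]\ \ge\ \mathrm{OPT}_k\stackrel{\text{def}}{=}\max_{|S|=k}f(S)\qquad\text{for all }k=1,\dots,n, \tag{1}$$

where $\pi_{[k]}=\{\pi_1,\dots,\pi_k\}$. Such a ranking is called *$\rho$-competitive*. For monotone submodular $f$, the greedy ranking is $e/(e-1)$-competitive (Nemhauser et al. 1978), and a $1.373$-competitive ranking always exists (Bienkowski et al. 2026).

Monotonicity fails when an existing system is being converted. Disser et al. (2025) give the example of cell towers that are switched, one after another, to a new standard. If $S$ is the set of switched towers, the network carries $h(S)$ under the new standard and $g(V\setminus S)$ under the old one. They call the sum $f(S)=h(S)+g(V\setminus S)$ an *incremental-decremental* objective. When $h$ and $g$ are monotone submodular, $f$ is submodular but usually not monotone.

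For these objectives, Disser et al. (2025) prove that the best deterministic ratio lies in $[2,\,1+e/(e-1)]$, and they give a randomized algorithm with ratio $2e/(e-1)$. They set general non-monotone submodular objectives aside, because there the deterministic ratio is unbounded (their Proposition 23). This leaves two questions. What is the optimal deterministic ratio for incremental-decremental objectives? What is the optimal ratio for general objectives once randomization is allowed?

Our contributions answer both questions.

1. Every non-negative submodular function has a $4$-competitive random ranking. A $(4+\varepsilon)$-competitive one can be sampled in polynomial time.

2. No ratio below $4$ is possible, even for directed cut functions and with unlimited computation.

3. For incremental-decremental objectives, we give a deterministic $2$-competitive algorithm. This closes the gap left by Disser et al. (2025).

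4. If $h$ and $g$ only have generic submodularity ratio $\gamma$, the same algorithm is $(1+1/\gamma)$-competitive. This improves the deterministic and the randomized bound of Disser et al. (2025) for every $\gamma$ and every curvature.

Our starting point is an idea of Tang and Yuan (2023), who maximize a weighted sum of prefix values. They serve short prefixes by running greedy for $f$ on a random sample. They serve long prefixes by running the same procedure for $S\mapsto f(V\setminus S)$ and writing its output backwards. This gives two separate sequences, each padded with random items. Neither depends on the weights, so their analysis implies a ratio of about $30$ in (1) if one picks between the two by a coin toss.

We observe that, at sampling probability $1/2$, the items discarded by one procedure can be the sample of the other. A single ranking then serves all prefixes, with no padding. The main difficulty is to split $V$ into exact halves, and to continue through negative marginal values, without losing anything in the ratio.

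**Additional related work.** Running greedy on a random sample goes back to Feldman et al. (2017); see also Amanatidis et al. (2020). The algorithm of Feldman et al. has ratio $4$ in the easier model in which one may stop adding items (see Remark 2). For one known size $k$, Buchbinder et al. (2014) give a $0.356$-approximation of $\mathrm{OPT}_k$, so our lower bound separates the incremental problem from the offline one. The threshold $1/4$ also appears in models where items arrive over time (Buchbinder et al. 2015, Aggarwal 2026). In our model all items are available from the start. Our lower bound uses acyclic digraphs without large directed cuts, whose existence was shown by Alon et al. (2007). Our deterministic algorithm modifies the two-ended greedy algorithm of Disser et al. (2025). Disjoint greedy solutions have replaced randomness before, for instance in Kuhnle (2019).

## 2 Preliminaries and Problem Statement

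**Notations.** We write $[m]=\{1,\dots,m\}$, $S+e=S\cup\{e\}$, $S-e=S\setminus\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. A function $f$ is submodular if $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$. Its complement $\bar f(S)=f(V\setminus S)$ is then submodular too. All objective functions are non-negative and are accessed through value queries.

Non-monotone Incremental Maximization (NIM) asks for a ranking that satisfies (1) with $\rho$ as small as possible. The constraint for $k=n$ holds trivially. Section 3 treats general submodular objectives and random rankings. Section 4 treats incremental-decremental objectives and deterministic rankings.

Throughout, $X$ is a uniformly random subset of $V$. For submodular $f$, define

$$\Gamma(T)\stackrel{\text{def}}{=}\mathbb E[f(T\cap X)],\qquad \bar\Gamma(T)\stackrel{\text{def}}{=}\mathbb E[\bar f(T\cap X)].$$

Both functions are non-negative and submodular, being averages of such functions. For $e\notin T$ we have

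$$\Gamma(e\mid T)=\tfrac12\,\mathbb E[f(e\mid T\cap X)]. \tag{2}$$

We use two known facts.

**Lemma 1** (Feige et al. 2011). *Let $f$ be non-negative and submodular. For all $O,T\subseteq V$, we have (a) $\mathbb E[f(O\cup(T\cap X))]\ge f(O)/2$, and (b) $\Gamma(V)\ge f(O)/4$.*

*Proof:* Let $\phi$ be non-negative and submodular. The sets $A\cap X$ and $A\setminus X$ have the same distribution, and $\phi(A\cap X)+\phi(A\setminus X)\ge\phi(A)+\phi(\emptyset)$. Hence $\mathbb E[\phi(A\cap X)]\ge\frac12\max\{\phi(A),\phi(\emptyset)\}$.

For (a), take $\phi=f(O\cup\cdot)$ and $A=T$. For (b), condition on $Z=X\setminus O$ and take $\phi=f(Z\cup\cdot)$ and $A=O$. This gives $\mathbb E[f(X)]\ge\frac12\mathbb E[f(O\cup X)]$. Now apply (a) with $T=V$. $\Box$

**Lemma 2** (Harris 1960). *If $\phi$ and $\psi$ are real-valued non-increasing functions of finitely many independent random bits, then $\mathbb E[\phi\psi]\ge\mathbb E[\phi]\,\mathbb E[\psi]$.*

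## 3 NIM with General Submodular Objectives

This section concerns the following problem.

> **P.1** Given a non-negative submodular $f$, find a random ranking that satisfies (1) with the smallest $\rho$.

We begin with the negative result. It needs a weighted form of the observation of Alon et al. (2007) that an acyclic digraph may have no directed cut much larger than a quarter of its arcs. A proof is in the appendix.

**Lemma 3.** *For every integer $b\ge2$ there are an integer $m$ and a random pair $(I,J)$ with $1\le I<J\le m$ such that $\Pr[J=j]>0$ for $j=2,\dots,m$, and*

$$\mathbb E[y_J(1-y_I)]\le\tfrac14+\tfrac1b\qquad\text{for every }y\in[0,1]^m.$$

**Theorem 1.** *For every $\rho<4$ there is a weighted directed cut function that has no $\rho$-competitive random ranking.*

*Proof:* Take $(I,J)$ from Lemma 3 and let $p_{ij}=\Pr[I=i\mid J=j]$. Fix an integer $K\ge2$. Let $V$ consist of disjoint layers $V_1,\dots,V_m$ of sizes $k_j=K^{2j}$, and put $x_j(S)=|S\cap V_j|/k_j$. Define

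$$f(S)=\sum_{j=2}^m K^j\sum_{i<j}p_{ij}\,x_j(S)\,(1-x_i(S)).$$

This is the cut function of a weighted digraph with arcs from $V_j$ to $V_i$ for $i<j$. For $j\ge2$ we have $\mathrm{OPT}_{k_j}\ge f(V_j)=K^j$.

Fix a ranking $\pi$ and let $y_j=x_j(\pi_{[k_j]})$ for $j\in[m]$. Consider $S=\pi_{[k_j]}$ with $j\ge 2$. The terms of $f(S)$ with outer index $l<j$ add up to at most $K^j/(K-1)$. So do the terms with $l>j$, because $x_l(S)\le K^{2j-2l}$. Since prefixes are nested, $x_i(S)\ge y_i$ for $i<j$. Therefore

$$K^{-j}f(\pi_{[k_j]})\le\sum_{i<j}p_{ij}\,y_j(1-y_i)+\frac2{K-1}.$$

Averaging over $j$ and using Lemma 3, every ranking satisfies

$$\sum_{j=2}^m\Pr[J=j]\,K^{-j}f(\pi_{[k_j]})\le\frac14+\frac1b+\frac2{K-1}.$$

For a $\rho$-competitive random ranking, the left side has expectation at least $1/\rho>1/4$. This is impossible for large $b$ and $K$. $\Box$

### 3.1 Algorithm design

Call a ranking $\sigma$ *$\eta$-greedy for $\Gamma$* if

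$$\Gamma(\sigma_s\mid\sigma_{[s-1]})\ge\max_{e\notin\sigma_{[s-1]}}\Gamma(e\mid\sigma_{[s-1]})-\eta\qquad\text{for all }s\in[n].$$

The rule applies to all $n$ positions, including those where every marginal value is negative. The parameter $\eta\ge0$ only accounts for estimation error.

Our algorithm, Paired-Sampling, has three phases.

1. **Greedy orders.** Compute an $\eta$-greedy ranking $\sigma$ for $\Gamma$ and an $\eta$-greedy ranking $\bar\sigma$ for $\bar\Gamma$.

2. **Pairing.** Start with no pairs. For $r=1,\dots,\lfloor n/3\rfloor$, do the following first for $\tau=\sigma$ and then for $\tau=\bar\sigma$: if $\tau_{[3r]}$ contains fewer than $r$ pairs, form a new pair from two unpaired items of $\tau_{[3r]}$. Afterwards, pair the remaining items arbitrarily, leaving one singleton if $n$ is odd. We call the pairs and the singleton *blocks*.

3. **Sampling.** Form a set $L$ by taking one uniformly random item from each pair, and the singleton with probability $1/2$, independently over the blocks. Let $R=V\setminus L$. The output $\pi$ lists $L$ in the order of $\sigma$, followed by $R$ in the reverse order of $\bar\sigma$.

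Given the blocks, $L$ and $R$ have the same distribution. Each has at least $\lfloor n/2\rfloor$ items.

**A running example.** Let $\sigma=(1,2,\dots,8)$ and $\bar\sigma=(2,5,7,1,8,3,6,4)$. Round $1$ may form $\{1,2\}$ for $\sigma$ and $\{5,7\}$ for $\bar\sigma$. Round $2$ may form $\{3,4\}$ for $\sigma$. It forms nothing for $\bar\sigma$, because $\bar\sigma_{[6]}$ already contains two pairs. The last pair is $\{6,8\}$. If $L=\{2,3,6,7\}$, the output is $(2,3,6,7,4,8,1,5)$.

### 3.2 Performance analysis

Write $T_t=\sigma_{[t]}$, and consider a size $k\le n/2$. We first show that $\Gamma(T_t)\ge\mathrm{OPT}_k/4-n\eta$ for every $t\ge\lfloor3k/2\rfloor$. We then use the pairing to show that $\mathbb E[f(\pi_{[k]})]$ is at least a convex combination of these values.

#### 3.2.1 The greedy orders

**Lemma 4.** *For all $O,T\subseteq V$,*

$$\frac{f(O)}2\le\Gamma(T)+\sum_{o\in O\cap T}\Gamma(o\mid T-o)+2\sum_{o\in O\setminus T}\Gamma(o\mid T).$$

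*Proof:* Let $Y=T\cap X$. Submodularity gives

$$f(O\cup Y)\le f(Y)+\sum_{o\in O}\mathbf 1[o\notin Y]\,f(o\mid Y).$$

Take expectations. The left side is at least $f(O)/2$ by Lemma 1(a). By (2), an item $o\notin T$ contributes $2\Gamma(o\mid T)$. An item $o\in T$ contributes $\frac12\mathbb E[f(o\mid(T-o)\cap X)]=\Gamma(o\mid T-o)$. $\Box$

**Lemma 5.** *Let $k\ge1$, $|O|\le k$ and $\lfloor3k/2\rfloor\le t\le n$. Then $\Gamma(T_t)\ge f(O)/4-n\eta$.*

*Proof:* Define

$$D_s=\max_{e\notin T_{s-1}}\Gamma(e\mid T_{s-1}),\qquad\Lambda_s=\Gamma(\emptyset)+\sum_{r\le s}D_r.$$

Submodularity gives $D_1\ge\dots\ge D_n$. The greedy rule gives $\Gamma(T_s)\le\Lambda_s\le\Gamma(T_s)+n\eta$. It therefore suffices to prove $\Lambda_t\ge f(O)/4$. Suppose that $\Lambda_t<f(O)/4$.

By Lemma 1(b), $\Lambda_n\ge\Gamma(V)\ge f(O)/4>\Lambda_t$. Hence $t<n$ and

$$D_1\ge\dots\ge D_{t+1}>0. \tag{3}$$

Let $j_s=|O\setminus T_s|$, $N=\{r\in[t]:\sigma_r\notin O\}$ and $P=\sum_{r\in N}D_r$. For $r\le s$, submodularity gives $\Gamma(\sigma_r\mid T_s-\sigma_r)\le D_r$. So for $0\le s\le t$, Lemma 4 with $T=T_s$ yields

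$$2\Lambda_t<\frac{f(O)}2\le\Lambda_s+\sum_{r\le s,\ r\notin N}D_r+2j_sD_{s+1}.$$

Expanding $\Lambda_t$ and $\Lambda_s$ and using $\Gamma(\emptyset)\ge0$, we obtain

$$2j_sD_{s+1}>P+\sum_{s<r\le t,\ r\in N}D_r+2\sum_{s<r\le t,\ r\notin N}D_r. \tag{4}$$

Put $j=j_t$. For $s=t$, inequality (4) reads $2jD_{t+1}>P\ge0$. Thus $1\le j\le k$, and $\delta=P/(2j)$ satisfies $\delta<D_{t+1}$. The size of $N$ is

$$a=t-|O|+j\ \ge\ \lfloor k/2\rfloor+j\ \ge\ 1.$$

In particular, $\delta>0$ by (3).

List $N$ in decreasing order as $r_1>\dots>r_a$. Let $P_0=0$ and $P_i=D_{r_1}+\dots+D_{r_i}$. Apply (4) with $s=r_i-1$. The last sum in (4) has $j_s-j$ terms, each at least $\delta$. Hence

$$2j_sD_{r_i}>2j\delta+P_i+2(j_s-j)\delta=2j_s\delta+P_i.$$

Since $1\le j_s\le k$, this gives $D_{r_i}>\delta+P_i/(2k)$. In terms of $Q_i=2k\delta+P_i$, it says that $Q_{i-1}<(1-\frac1{2k})Q_i$. Now $Q_0=2k\delta$ and $Q_a=2(k+j)\delta$, so

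$$1<\Big(1+\frac jk\Big)\Big(1-\frac1{2k}\Big)^{j+\lfloor k/2\rfloor}. \tag{5}$$

For $j\le k-1$, raising $j$ by one multiplies the right side of (5) by $\frac{k+j+1}{k+j}\cdot\frac{2k-1}{2k}\ge1$. Thus (5) also holds with $j=k$, which means

$$\Big(1-\frac1{2k}\Big)^{\lfloor3k/2\rfloor}>\frac12.$$

This is false. The left side equals $1/2$ for $k=1$ and $625/1296$ for $k=3$. For every other $k$ we have $\lfloor3k/2\rfloor/(2k)\ge0.7$, so the left side is at most $e^{-0.7}<1/2$. $\Box$

#### 3.2.2 The pairing

**Lemma 6.** *Phase 2 can always be carried out. For every $1\le k\le n/2$, each of $\sigma_{[\lfloor3k/2\rfloor]}$ and $\bar\sigma_{[\lfloor3k/2\rfloor]}$ meets at most $k$ blocks.*

*Proof:* Suppose that round $r$ must form a pair for $\tau$. By induction, $\tau_{[3r-3]}$ contains at least $r-1$ pairs. So $\tau_{[3r]}$ contains exactly $r-1$ pairs and $r+2$ other items.

If one of these other items is already paired, its partner lies outside $\tau_{[3r]}$. Such a pair was formed for the other ranking, since all pairs formed for $\tau$ lie in $\tau_{[3r-3]}$. At most $r$ pairs have been formed for the other ranking, and each covers at most one of the $r+2$ items. Hence two of these items are unpaired.

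For the second claim, let $r=\lfloor k/2\rfloor$. Then $3r\le k+r=\lfloor3k/2\rfloor\le n$. The prefix of length $k+r$ contains at least $r$ pairs, so it meets at most $k$ blocks. $\Box$

#### 3.2.3 The sampled prefixes

**Lemma 7.** *Fix the outcome of the first two phases. For every $1\le k\le n/2$,*

$$\mathbb E[f(\pi_{[k]})]\ge\min\{\Gamma(T_t):\lfloor3k/2\rfloor\le t\le n\}.$$

*Proof:* Let $F_t=\mathbb E[f(L\cap T_t)]$. We first show that

$$F_t\ge\Gamma(T_t). \tag{6}$$

For distinct $u,v\notin Y$, submodularity gives

$$\tfrac12\big(f(Y+u)+f(Y+v)\big)\ge\tfrac14\big(f(Y)+f(Y+u)+f(Y+v)+f(Y+u+v)\big).$$

This is the inequality behind pipage rounding (Calinescu et al. 2011). It shows that replacing the coin of a pair inside $T_t$ by two independent fair coins cannot increase the expected value. Doing so for each such pair turns $L\cap T_t$ into $T_t\cap X$, which proves (6).

Next, let $B_t$ be the block of $\sigma_t$, and define

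$$Y_t=L\cap(T_{t-1}\setminus B_t),\qquad q_t=\Pr[\,|Y_t|<k\,].$$

The set $Y_t$ is independent of the event $\sigma_t\in L$. On this event, $Y_t=L\cap T_{t-1}$. Hence $F_t-F_{t-1}=\frac12\mathbb E[f(\sigma_t\mid Y_t)]$. Since $|L|\ge k$, the set $\pi_{[k]}$ consists of the first $k$ items of $L$, and so

$$\mathbb E[f(\pi_{[k]})]=f(\emptyset)+\frac12\sum_{t=1}^n\mathbb E\big[\mathbf 1[|Y_t|<k]\cdot f(\sigma_t\mid Y_t)\big].$$

Fix $t$ and condition on the choices in the pairs contained in $T_{t-1}\setminus B_t$. Each such pair contributes exactly one item, so the distribution of $|Y_t|$ is unchanged. The other items of $T_{t-1}\setminus B_t$ lie in distinct blocks, so their membership bits are independent. Both $\mathbf 1[|Y_t|<k]$ and $f(\sigma_t\mid Y_t)$ are non-increasing in these bits. Applying Lemma 2 and then removing the conditioning gives

$$\mathbb E[f(\pi_{[k]})]\ge F_0+\sum_{t=1}^nq_t(F_t-F_{t-1}). \tag{7}$$

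We claim that $q_{t+1}\le q_t$ for $t<n$. If $B_{t+1}=B_t$, then $Y_{t+1}=Y_t$. Otherwise, let $Z=T_t\setminus(B_t\cup B_{t+1})$. Then

$$|Y_t|=|L\cap Z|+|L\cap B_{t+1}\cap T_t|,\qquad|Y_{t+1}|=|L\cap Z|+|L\cap B_t\cap T_t|.$$

In both expressions, the second term is independent of the first. For $Y_t$ it is zero or a fair bit, because $\sigma_{t+1}\notin T_t$. For $Y_{t+1}$ it is a fair bit or one, because $\sigma_t\in T_t$. Thus $|Y_{t+1}|$ stochastically dominates $|Y_t|$, and the claim follows.

Finally, let $t_0=\lfloor3k/2\rfloor$. For $t\le t_0$, Lemma 6 shows that $T_{t-1}\setminus B_t$ meets at most $k-1$ blocks, so $q_t=1$. Setting $q_{n+1}=0$ and summing by parts, the right side of (7) equals

$$\sum_{t=t_0}^n(q_t-q_{t+1})F_t.$$

The coefficients are non-negative and add up to $1$. Together with (6), this proves the lemma. $\Box$

#### 3.2.4 Putting it all together

For $1\le k\le n/2$, let $W_k=\max_{|O|\le k}f(O)$. For $n/2<k<n$, let $W_k=\max_{|O|\ge k}f(O)$. In both cases $W_k\ge\mathrm{OPT}_k$.

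**Theorem 2.** *For every $1\le k<n$, the output of Paired-Sampling satisfies*

$$\mathbb E[f(\pi_{[k]})]\ge\tfrac14W_k-n\eta.$$

*Proof:* For $k\le n/2$, combine Lemmas 5 and 7.

For $k>n/2$, let $\ell=n-k$. The set $V\setminus\pi_{[k]}$ consists of the first $\ell$ items of $R$ in the order of $\bar\sigma$. Since $R$ is distributed as $L$ and Lemma 6 covers both rankings, Lemmas 5 and 7 also apply to $(\bar f,\bar\Gamma,\bar\sigma,R)$. They give

$$\mathbb E[f(\pi_{[k]})]=\mathbb E[\bar f(V\setminus\pi_{[k]})]\ge\tfrac14\max_{|O|\le\ell}\bar f(O)-n\eta=\tfrac14W_k-n\eta.\qquad\Box$$

**Corollary 1.** *Every non-negative submodular function has a $4$-competitive random ranking, and the constant $4$ is optimal. For every $\varepsilon\in(0,1/4)$, a ranking with $\mathbb E[f(\pi_{[k]})]\ge(1/4-\varepsilon)\mathrm{OPT}_k$ for all $k$ can be sampled in time polynomial in $n$ and $1/\varepsilon$.*

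The first statement follows from Theorem 2 with $\eta=0$ and Theorem 1. The second follows by estimating (2) from samples, as detailed in the appendix.

**Remark 1:** One ranking gives a $(1/4-\varepsilon)$-approximation of $\sum_j\lambda_jf(\pi_{[j]})$ for all non-negative weight vectors $\lambda$ at once. This is the homogeneous fixed-length objective for which Tang and Yuan (2023) obtain the ratio $0.134/4$.

**Remark 2:** Suppose the algorithm may pause, so that it outputs any chain $S_1\subseteq S_2\subseteq\cdots$ with $|S_k|\le k$. The sampled greedy algorithm of Feldman et al. (2017) then has ratio $4$, because its successive choices do not depend on the cardinality bound. The proof of Theorem 1 applies unchanged to such chains. Hence $4$ is optimal in that model as well, and the obligation to add an item in every step does not change the worst-case ratio.

## 4 NIM with Incremental-Decremental Objectives

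We now turn to the problem of Disser et al. (2025).

> **P.2** Given non-negative monotone submodular $h$ and $g$, find a deterministic ranking that satisfies (1) for $f(S)=h(S)+g(V\setminus S)$ with the smallest $\rho$.

The negative result is known. We include a short proof for completeness.

**Lemma 8** (Disser et al. 2025, Theorem 4). *No deterministic algorithm for P.2 has a ratio below $2$.*

*Proof:* Fix $z\in V$. Let $h(S)=g(S)=1$ if $z\in S$, and $h(S)=g(S)=|S|/(n-1)$ otherwise. This is a coverage function. We have $f(\{z\})=f(V-z)=2$, while $f(\{e\})=f(V-e)=n/(n-1)$ for $e\ne z$. Since $z$ cannot be both first and last, every ranking has ratio at least $2(n-1)/n$. $\Box$

### 4.1 Algorithm design

In Paired-Sampling, each pair sends one item to the front and one to the back. For P.2, we can choose both the pair and its orientation greedily. Let $H_i$ and $G_i$ denote the items placed at the front and at the back after $i$ rounds. The resulting algorithm, Paired-Greedy, works as follows.

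1. Set $H_0=G_0=\emptyset$.

2. For $i=1,\dots,\lfloor n/2\rfloor$, choose an ordered pair $(u_i,v_i)$ of distinct unplaced items that maximizes
$$\varphi_i=h(u_i\mid H_{i-1})+g(v_i\mid G_{i-1}).$$
Place $u_i$ at position $i$ and $v_i$ at position $n+1-i$. Set $H_i=H_{i-1}+u_i$ and $G_i=G_{i-1}+v_i$.

3. If $n$ is odd, place the remaining item in the middle.

Each round needs $O(n)$ value queries. The algorithm of Disser et al. (2025) places one item per round, at whichever end offers the larger gain. Advancing both ends together lets a single term $\varphi_i$ pay for two losses: the $h$-value of a missed optimal item, and the $g$-value given up by $u_i$.

### 4.2 Performance analysis

We prove a more general statement. A monotone function $h$ has *generic submodularity ratio* at least $\gamma\in(0,1]$ if $h(e\mid A)\ge\gamma\,h(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$. Submodularity is the case $\gamma=1$.

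**Theorem 3.** *If $h$ and $g$ are non-negative and monotone with generic submodularity ratio at least $\gamma$, then Paired-Greedy is $(1+1/\gamma)$-competitive.*

*Proof:* First let $k\le n/2$, so that $\pi_{[k]}=H_k$. Fix a set $O$ with $|O|=k$.

We assign an item $o_i$ to each round $i\in[k]$. There are $k-|O\cap G_k|$ rounds with $v_i\notin O$, and the set $O\setminus(H_k\cup G_k)$ has at most that many items. Assign its items to distinct such rounds. In every remaining round, let $o_i=v_i$. The items $o_1,\dots,o_k$ are then distinct, lie outside $H_k$, and include all of $O\setminus H_k$. Moreover, $o_i$ is unplaced at the start of round $i$.

It follows that the ordered pair $(o_i,u_i)$ was a candidate in round $i$. Hence

$$h(o_i\mid H_{i-1})+g(u_i\mid G_{i-1})\le\varphi_i. \tag{8}$$

Adding $o_1,\dots,o_k$ to $H_k$ one at a time gives

$$h(O)\le h(H_k\cup\{o_1,\dots,o_k\})\le h(H_k)+\frac1\gamma\sum_{i=1}^kh(o_i\mid H_{i-1}). \tag{9}$$

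Likewise, add $u_1,\dots,u_k$ to $V\setminus H_k$, which contains every $G_{i-1}$. This gives

$$g(V\setminus O)\le g(V)\le g(V\setminus H_k)+\frac1\gamma\sum_{i=1}^kg(u_i\mid G_{i-1}). \tag{10}$$

Summing (9) and (10) and applying (8), we get $f(O)\le f(H_k)+\frac1\gamma\sum_{i=1}^k\varphi_i$. By telescoping, non-negativity and monotonicity,

$$\sum_{i=1}^k\varphi_i\le h(H_k)+g(G_k)\le h(H_k)+g(V\setminus H_k)=f(H_k).$$

Thus $f(O)\le(1+1/\gamma)f(\pi_{[k]})$.

Now let $n/2<k<n$ and $\ell=n-k$, so that $\pi_{[k]}=V\setminus G_\ell$. Exchanging $h$ with $g$ and $u_i$ with $v_i$ gives a valid run of the algorithm for the objective $\bar f$. For $|O|=k$, the first case therefore yields

$$f(O)=\bar f(V\setminus O)\le(1+1/\gamma)\,\bar f(G_\ell)=(1+1/\gamma)\,f(\pi_{[k]}).\qquad\Box$$

Theorem 3 with $\gamma=1$ and Lemma 8 settle P.2.

**Corollary 2.** *The optimal deterministic competitive ratio for incremental-decremental maximization with monotone submodular $h$ and $g$ is exactly $2$. It is attained with $O(n^2)$ value queries.*

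**Remark 3:** For generic submodularity ratio $\gamma$ and curvature $c\in(0,1]$, the deterministic and randomized bounds of Disser et al. (2025) are, respectively,

$$\frac1\gamma\Big(1+\frac c{1-e^{-c}}\Big)\qquad\text{and}\qquad\frac{2c}{1-e^{-c\gamma}}.$$

Both exceed $2/\gamma$, since $1-e^{-x}<x$ for $x>0$. The bound of Theorem 3 is at most $2/\gamma$. We do not determine the optimal ratios for $\gamma<1$, for $c<1$, for gross substitute functions, or for randomized algorithms in P.2.

## Appendix: Missing Proofs

**Proof of Lemma 3.** Let $m=b^2+b-1$. Choose $s$ uniformly from $\{0,\dots,b^2-1\}$. Independently, choose a uniformly random pair $\alpha<\beta$ from $[b]$. Set $I=s+\alpha$ and $J=s+\beta$. Then $J$ takes every value in $\{2,\dots,m\}$ with positive probability.

Given $y\in[0,1]^m$, let $z_i=y_i-\frac12\in[-\frac12,\frac12]$. Then

$$y_J(1-y_I)=\tfrac14+\tfrac12(z_J-z_I)-z_Iz_J.$$

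For fixed $\alpha$ and $\beta$, the sum $\sum_s(z_{s+\beta}-z_{s+\alpha})$ telescopes to $2(\beta-\alpha)$ terms, each of absolute value at most $1/2$. It is therefore at most $b$, which gives $\frac12\mathbb E[z_J-z_I]\le\frac1{2b}$.

For fixed $s$,

$$-\sum_{\alpha<\beta}z_{s+\alpha}z_{s+\beta}=\frac12\sum_\alpha z_{s+\alpha}^2-\frac12\Big(\sum_\alpha z_{s+\alpha}\Big)^2\le\frac b8.$$

Dividing by $\binom b2$ gives $\mathbb E[-z_Iz_J]\le\frac1{4(b-1)}\le\frac1{2b}$. Adding the two bounds proves the lemma. $\Box$

**Proof of the second statement of Corollary 1.** Let $M=\max_Sf(S)=\max_S\bar f(S)$. The algorithm does not need to know $M$. In Phase 1, estimate each marginal value of $\Gamma$ and $\bar\Gamma$ through (2), using

$$\big\lceil8n^4\varepsilon^{-2}\ln(2n^2/\varepsilon)\big\rceil$$

fresh samples. At each step, choose an item with the largest estimate.

Each sample lies in $[-M/2,M/2]$. By Hoeffding's inequality, an estimate errs by more than $\varepsilon M/(4n^2)$ with probability at most $\varepsilon/n^2$. There are at most $2n^2$ estimates. So with probability at least $1-2\varepsilon$, both rankings are $\eta$-greedy for $\eta=\varepsilon M/(2n^2)$.

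A non-negative submodular function is subadditive. Hence $M\le n\max_{|S|\le1}f(S)$, and the same holds for $\bar f$. It follows that $M\le nW_k$ for $1\le k<n$, so $n\eta\le\varepsilon W_k/2$. By Theorem 2 and the non-negativity of $f$,

$$\mathbb E[f(\pi_{[k]})]\ge(1-2\varepsilon)\Big(\frac14-\frac\varepsilon2\Big)W_k\ge\Big(\frac14-\varepsilon\Big)\mathrm{OPT}_k.\qquad\Box$$
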